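# Sampling a signature: an elementary proof of the signature approximation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rough path theory describes a data stream by its signature, the sequence of its iterated integrals. Regression on these features is justified by a theorem of Levin, Lyons and Ni: on a compact set of signatures, every continuous function is a uniform limit of linear functionals. The known proofs rest on the Stone–Weierstrass theorem.

We give a short proof that uses no approximation theorem. Following Bernstein, we write down the functional as the mean of an estimator, and bound its error by the variance of a sample average. The product rule shows that the functional is linear. Its values are convex combinations of values of the target function.

## 1 Introduction

### 1.1 Motivation for a direct proof

The expected signature model of Levin, Lyons and Ni replaces an unknown continuous function of a stream by a linear function of its signature. Their Signature Approximation Theorem [15, Theorem 3.1] says that, on a compact set, the resulting error can be made arbitrarily small.

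Their proof quotes the shuffle product identity and the Stone–Weierstrass theorem. All of the analysis is inside the second citation. Some analysis is unavoidable, because for straight paths the statement is already the Weierstrass theorem in several variables (Example 2.3). Our aim is to simplify the whole argument, with nothing of this kind left to a reference.

### 1.2 Signatures as parameters of a die

Place the truncated signatures inside a simplex. Each of them is then the mean of a die whose faces are the vertices. Roll the die $n$ times, average the results, and evaluate the target function at the nearest signature. The expected outcome is close to the true value, because the average has variance $O(1/n)$. It is also a polynomial in the face probabilities, and therefore linear in the signature.

### 1.3 Literature review on signature approximation

Signatures go back to Chen [7], and the rule for multiplying their coordinates to Ree [19]. Fliess [11] combined this rule with the Stone–Weierstrass theorem in control theory, before [15] brought the result to regression. The simplest account known to us is that of Lee and Oberhauser [14, Section 4]. They note that integration by parts gives closure under products, and then apply Stone–Weierstrass. The extensions to weighted spaces [9], non-geometric rough paths [6] and infinite dimensions [8] also use versions of Stone–Weierstrass. For smooth functionals of diffusions, $L^2$ rates are proved in [13].

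The ingredients below are classical.

- Approximation by the expected value of a function of a sample mean is Bernstein's idea [2]. For its form on a simplex, see [16].
- Inequality (3.1) is of the kind used in Korovkin's theorem. Altomare [1, Section 9] derives Stone–Weierstrass from a Korovkin-type theorem.
- Choosing the nearest admissible parameter is minimum distance estimation [21].
- Lemma 2.4 is the qualitative part of Ree's identity, proved by the usual integration by parts.

Our contribution is to combine these into a direct proof. We know of no earlier proof of the theorem in this form.

### 1.4 The outline of the paper

Section 2 fixes the setting and proves the one algebraic fact that we need. Section 3 proves the theorem, compares the proof with the earlier ones, and gives an example. Appendix A records the calculus needed for paths of unbounded variation.

## 2 Preliminaries

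### 2.1 The signature of a path

Let $E=\mathbb R^d$ and $J=[0,T]$. Write $\mathcal V^p(J,E)$ for the continuous paths $X:J\to E$ of finite $p$-variation. A *word* $I$ is a finite sequence of letters from $\{1,\dots,d\}$. Its length is $|I|$, the empty word is $()$, and $Ii$ is $I$ followed by the letter $i$.

**Definition 2.1 (Signature).** For $1\le p<2$ and $X\in\mathcal V^p(J,E)$, put
$$
C_{()}(t)=1,\qquad C_{Ii}(t)=\int_0^t C_I(s)\,dX^{(i)}_s. \tag{2.1}
$$
These are Stieltjes integrals if $p=1$ and Young integrals otherwise. The signature of $X$ is the family $S(X)=(C_I(T))_I$. It lies in the space $T((E))$ of all real families indexed by words. We write $\mathcal S_p=S(\mathcal V^p(J,E))$.

The proof in [15] covers the range $1\le p<2$, for which its shuffle identity is stated. For $p\ge2$ the path alone does not determine the integrals, and we let $\mathcal S_p$ be the set of signatures of geometric $p$-rough paths. Each of these is a coordinatewise limit of elements of $\mathcal S_1$ (Appendix A). Stratonovich signatures of Brownian motion are included. Itô signatures violate the ordinary product rule, and neither the proof in [15] nor ours applies to them.

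### 2.2 Linear forms on signatures

**Notation 2.2.** Let $\pi^I(a)$ be the coordinate of $a\in T((E))$ at the word $I$. The space $T((E))^*$ of *linear forms* consists of the finite linear combinations of the $\pi^I$. For $N\ge1$ put
$$
\rho_N(a)=(\pi^I(a))_{1\le |I|\le N}\in\mathbb R^{D},\qquad D=d+\dots+d^N,
$$
and give $\mathbb R^D$ the Euclidean norm. Since $\pi^{()}=1$ on $\mathcal S_p$, distinct signatures have distinct images under $\rho_N$ for all large $N$.

We allow any topology on $\mathcal S_p$ for which the coordinates are continuous. No topology is named in [15], but the use of Stone–Weierstrass there requires this property. It holds for the product, quotient and metric topologies studied in [5].

**Example 2.3.** For a straight path with increment $x\in\mathbb R^d$, (2.1) gives $C_{(i_1,\dots,i_m)}(T)=x_{i_1}\cdots x_{i_m}/m!$. On such paths the linear forms are exactly the polynomials in $x$. Theorem 3.1 below therefore contains the Weierstrass theorem for compact subsets of $\mathbb R^d$.

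**Lemma 2.4.** *Every polynomial in finitely many coordinates $\pi^I$ agrees on $\mathcal S_p$ with a linear form.*

*Proof.* First let $p<2$. We show by induction on $m=|I_1|+\dots+|I_k|$ that $C_{I_1}(t)\cdots C_{I_k}(t)$ is a linear combination of the $C_I(t)$ with $|I|=m$, with coefficients independent of $X$ and $t$.

If $m=0$, the product is $1=C_{()}(t)$. Otherwise discard the empty words and write $I_r=I_r'i_r$. The product rule gives
$$
\prod_r C_{I_r}(t)=\sum_r\int_0^t\Big(C_{I_r'}\prod_{l\ne r}C_{I_l}\Big)\,dX^{(i_r)}.
$$
By induction, each integrand is a combination of the $C_I$ with $|I|=m-1$. By (2.1), integrating it appends a letter to each word. This completes the induction, and we take $t=T$.

Each identity so obtained involves finitely many coordinates. It therefore passes to coordinatewise limits, which covers $p\ge2$. ∎

## 3 Signature approximation by sampling

### 3.1 The approximation theorem

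**Theorem 3.1 (Signature Approximation [15]).** *Let $p\ge1$, let $K\subset\mathcal S_p$ be compact, and let $f:K\to\mathbb R$ be continuous. For each $\varepsilon>0$, some $L\in T((E))^*$ satisfies*
$$
|f(a)-L(a)|\le\varepsilon\qquad\text{for all }a\in K.
$$

*Proof.* We may assume that $K$ is nonempty. Consider the inequality
$$
|f(b)-f(a)|<\frac\varepsilon2+N\,|\rho_N(b)-\rho_N(a)|^2. \tag{3.1}
$$
The pairs $(a,b)$ that satisfy it form an open subset of $K\times K$, increasing with $N$. These sets cover $K\times K$, because the left side vanishes if $a=b$ and the right side tends to infinity if $a\ne b$. By compactness, fix $N$ such that (3.1) holds for all $a,b\in K$.

Choose a nondegenerate simplex in $\mathbb R^D$ containing the bounded set $\rho_N(K)$. Let $v_0,\dots,v_D$ be its vertices and $R$ its diameter. The barycentric coordinates $\lambda_j(a)$ of $\rho_N(a)$ are affine functions of $\rho_N(a)$, and for $a\in K$ they satisfy
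$$
\lambda_j(a)\ge0,\qquad\sum_j\lambda_j(a)=1,\qquad\sum_j\lambda_j(a)v_j=\rho_N(a).
$$

Fix an integer $n\ge 8NR^2/\varepsilon$. For each $\mathbf j=(j_1,\dots,j_n)\in\{0,\dots,D\}^n$, put $\bar v_{\mathbf j}=(v_{j_1}+\dots+v_{j_n})/n$, and choose a point $b_{\mathbf j}\in K$ that minimises $|\rho_N(b)-\bar v_{\mathbf j}|$ over $b\in K$. Define
$$
L(a)=\sum_{\mathbf j}\lambda_{j_1}(a)\cdots\lambda_{j_n}(a)\,f(b_{\mathbf j}),\qquad a\in K. \tag{3.2}
$$
The numbers $f(b_{\mathbf j})$ do not depend on $a$. So $L$ is a polynomial in the coordinates, and by Lemma 2.4 it is the restriction of a linear form.

Now fix $a\in K$, and draw $j_1,\dots,j_n$ independently with probabilities $\lambda_j(a)$. Then $L(a)=\mathbb E f(b_{\mathbf j})$. The vectors $v_{j_r}-\rho_N(a)$ are independent, have mean zero and have norm at most $R$, so
$$
\mathbb E\,|\bar v_{\mathbf j}-\rho_N(a)|^2\le R^2/n .
$$
The point $\rho_N(b_{\mathbf j})$ is at least as close to $\bar v_{\mathbf j}$ as $\rho_N(a)$ is. The triangle inequality therefore gives
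$$
|\rho_N(b_{\mathbf j})-\rho_N(a)|\le2\,|\bar v_{\mathbf j}-\rho_N(a)|.
$$
Inserting these two bounds in (3.1), we obtain
$$
|L(a)-f(a)|\le\mathbb E\,|f(b_{\mathbf j})-f(a)|\le\frac\varepsilon2+\frac{4NR^2}{n}\le\varepsilon. \qquad ∎
$$

**Remark 3.2.** The same proof works when $f$ takes values in a normed space, and (3.2) shows that $L(a)$ lies in the convex hull of $f(K)$ for every $a\in K$. This is useful for the expected signature model. If each $f(a)$ is the truncated expected signature of a law $\nu_a$ on output paths, then $L(a)$ is the truncated expected signature of a mixture of the laws $\nu_{b_{\mathbf j}}$. On $K$, the linear approximation thus always returns the moments of a probability measure.

**Remark 3.3.** By the proof of Lemma 2.4, the form (3.2) uses only words of length at most $nN$. Suppose that $|f(b)-f(a)|\le\Lambda|\rho_N(b)-\rho_N(a)|$ on $K\times K$ for some $N$ and $\Lambda$. Using this in place of (3.1), together with the Cauchy–Schwarz inequality, gives $\sup_K|L-f|\le2\Lambda R/\sqrt n$ for every $n\ge1$. We do not claim that this rate is optimal.

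### 3.2 Comparison with the Stone–Weierstrass approach

If the shuffle identity and Stone–Weierstrass are both granted, the deduction in [15] takes only a few lines. The comparison here is between arguments in which both ingredients are proved. Our algebraic step is essentially the one indicated in [14]. The saving is in the analytic step, where the standard routes require the following.

| Route | What the analytic step requires |
|---|---|
| Lattice proof [20] | Polynomial approximation of the absolute value; passage to the closed algebra and its lattice operations; two-point interpolation; two nested covering arguments |
| Brosowski–Deutsch [4] | Polynomial cut-offs from Bernoulli's inequality; two separation lemmas, each with a covering argument; a decomposition of $f$ by level sets |
| de Branges [3] | The Hahn–Banach, Riesz, Banach–Alaoglu and Krein–Milman theorems |
| Ransford [18] | A minimal closed set from Zorn's lemma and compactness; gluing two approximants with polynomial cut-offs |
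| Section 3.1 | One increasing open cover; a nearest point; the variance of a sample mean |

Two choices keep the proof short. First, (3.1) supplies the truncation level and the continuity estimate together, although $f$ need not depend on finitely many coordinates. Second, the nearest point rule evaluates $f$ only on $K$. The usual Bernstein polynomial requires a function on the whole simplex. To use it, one would first replace $f$ by a function of finitely many coordinates and then extend that function beyond $\rho_N(K)$. Formula (3.2) needs neither step.

### 3.3 An illustrative example: scalar paths

Let $d=1$, and let $K$ consist of the signatures $(x^m/m!)_{m\ge0}$ with $x\in[0,1]$. Regard $f$ as a function of the increment $x$. With $N=1$ and the simplex $[0,1]$, every sample mean is an admissible increment, and (3.2) becomes the Bernstein polynomial
$$
\sum_{k=0}^n\binom nk x^k(1-x)^{n-k}f(k/n).
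$$
Replacing each $x^m$ by $m!\,\pi^{(1,\dots,1)}$, with $m$ letters, gives the linear form.

With $N=2$, the set $\rho_2(K)$ is the parabolic arc $\{(x,x^2/2):0\le x\le1\}$. An average of the vertices of a surrounding triangle need not lie on this arc, so $f$ need not be defined there. The nearest point rule moves the average back to the arc, and at most doubles its distance from the true point.

## Appendix A. Young integrals and rough paths

For paths of bounded variation, the product rule in Lemma 2.4 is ordinary Stieltjes calculus. For completeness we verify it for Young integrals, starting from the theorem that gives meaning to Definition 2.1. Write $\|Z\|_{q,[s,t]}$ for the $q$-variation of $Z$ on $[s,t]$.

**Theorem A.1 (Young [22]; see [17, Chapter 1]).** *Let $1\le q<2$, and let $H,Z$ be continuous real paths of finite $q$-variation. Then $\int_0^tH\,dZ$ exists as a limit of Riemann sums and is a continuous path of finite $q$-variation. Moreover, for a constant $c_q$,*
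$$
\Big|\int_s^tH\,dZ-H_s(Z_t-Z_s)\Big|\le c_q\,\|H\|_{q,[s,t]}\,\|Z\|_{q,[s,t]}.
$$

**Lemma A.2 (Product rule).** *Let $1\le p<2$ and $k\ge1$. For $r=1,\dots,k$, let $H^r,Z^r\in\mathcal V^p(J,\mathbb R)$ and $Y^r_t=\int_0^tH^r\,dZ^r$. Then*
$$
\prod_rY^r_t=\sum_r\int_0^t\Big(H^r\prod_{l\ne r}Y^l\Big)\,dZ^r.
$$

*Proof.* The integrands have finite $p$-variation, being products of bounded paths of finite $p$-variation. Fix $q\in(p,2)$, and let $\omega(u,v)$ be the sum of $\|U\|^q_{q,[u,v]}$ over the paths $U=H^r,Z^r,Y^r$. Then $\omega$ is superadditive. It tends to zero uniformly as $v-u\to0$, because
$$
\|U\|^q_{q,[u,v]}\le\|U\|^p_{p,J}\,\big(\operatorname{osc}_{[u,v]}U\big)^{q-p}.
$$
Expanding the product and applying Theorem A.1 gives
$$
\prod_rY^r_v-\prod_rY^r_u=\sum_r\Big(H^r_u\prod_{l\ne r}Y^l_u\Big)(Z^r_v-Z^r_u)+O\big(\omega(u,v)^{2/q}\big).
$$
Sum this over a partition of $[0,t]$. The total error is at most a constant times $\omega(0,T)\max\omega(u,v)^{2/q-1}$, which tends to zero with the mesh. ∎

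For $p\ge2$, a geometric $p$-rough path is by definition a limit, in the $p$-variation rough path metric, of bounded variation paths with their first $\lfloor p\rfloor$ levels of iterated integrals. Its higher levels are defined by Lyons' extension theorem, and each of them is continuous in that metric ([17, Theorems 3.7 and 3.10], [12, Chapter 9]; see also [10]). Its signature is therefore a coordinatewise limit of elements of $\mathcal S_1$, as stated in Section 2.1.
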